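\documentclass[a4paper,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\code}{code}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{\Large\bf Deterministic acceleration of nonsmooth convex optimization\\ in linear memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Starting from the accelerated differential inclusion, we construct a deterministic method that minimizes any Lipschitz convex function on $\R^d$ to accuracy $\eps$ with $O(d^2\eps^{-1}\ln^2(d/\eps))$ first-order queries and $O(d\ln(d/\eps))$ bits of memory. Hence the subgradient method, which needs $\eps^{-2}$ queries, is not Pareto-optimal in the memory--query trade-off of Woodworth and Srebro, even among deterministic algorithms. The method is an exactly reversible discretization of a motion with elastic impacts. If the objective function obstructs acceleration, then reversibility turns the oracle into a storage device, on which the ellipsoid method is run.
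\end{abstract}

\section{Introduction}
We are concerned with the black-box problem
\begin{equation}\label{eq:min}
f^*=\min_{x\in\R^d}f(x),\qquad d\geqslant2,
\end{equation}
where $f$ is convex and $G$-Lipschitz and has a minimizer of norm at most $R$. A query at $x$ returns $f(x)$ and some $g\in\partial f(x)$. In this introduction we take $G=R=1$.

Since the work of Su, Boyd and Cand\`es \cite{SBC}, it has been understood that acceleration in continuous time does not require smoothness. Apidopoulos et al.\ \cite{AAD} treated the nonsmooth version of their model by means of the energy-conserving solutions of Schatzman \cite{Sch}. Luo \cite{Luo} studied the accelerated differential inclusion
\begin{equation}\label{eq:ADI}
\gamma x''+(\mu+\gamma)x'+\partial f(x)\ni0,\qquad\gamma'=\mu-\gamma,
\end{equation}
and proved that it has an energy-conserving solution with $f(x(t))-f^*=O(e^{-t})$. The state of \eqref{eq:ADI} consists of two vectors. However, the algorithms obtained from it in \cite{Luo} call an inexact proximal mapping of the nonsmooth part, and for a black-box function this is again a problem of the form \eqref{eq:min}. It is natural to ask whether any of the acceleration survives in an explicit deterministic method that keeps only a few vectors.

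On the complexity side, this question was formalized by Woodworth and Srebro \cite{WS}. The subgradient method finds an $\eps$-minimizer with $O(\eps^{-2})$ queries and $O(d\ln(1/\eps))$ bits, and this order of memory is needed just to represent the answer. Its query count is optimal when $d\geqslant\eps^{-2}$ \cite{NY}. In lower dimension, cutting-plane methods need only $O(d\ln(1/\eps))$ queries, but they store $d^2$ numbers. The problem posed in \cite{WS} for deterministic algorithms is to determine what lies between these extremes. In particular, their Question~4 asks about trade-offs that differ polynomially from both.

Most subsequent results are lower bounds \cite{MSSV,BZJ1,CP,MNS}. The recursive cutting-plane method of Blanchard et al.\ \cite{BZJ2} improves on the subgradient method with optimal memory, but only for $\eps\leqslant d^{-\Omega(d)}$. For the closely related feasibility problem with a separation oracle, no polynomial improvement is possible: Blanchard \cite{Bla} proved that $d^{1+o(1)}$ bits force $\eps^{-2+o(1)}$ queries whenever $e^{-d^{o(1)}}\leqslant\eps\leqslant d^{-1/2}$. See also \cite{YB} for higher accuracies.

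We show that minimization behaves differently. With $L=\ln(d/\eps)$, our deterministic method uses
\[
O(d^2L^2/\eps)\ \text{ queries}\qquad\text{and}\qquad O(dL)\ \text{ bits};
\]
see Theorem~\ref{thm:convex}. Under quadratic growth with constant $\mu$, the count becomes $O(d^2L^2/\sqrt{\mu\eps})$, against $O(1/(\mu\eps))$ for the subgradient method; see Theorem~\ref{thm:growth}. If the oracle may return different subgradients at the same point, both counts grow by a factor of at most $d$. Thus, in the regime $d=\eps^{-o(1)}$ singled out in \cite{WS}, the number of queries falls from $\eps^{-2}$ to $\eps^{-1-o(1)}$ with memory of optimal order. To our knowledge, no deterministic method with linear memory was known to improve polynomially on the subgradient method outside the exponential regime of \cite{BZJ2}.

The method follows a billiard trajectory inside a shrinking sublevel set. Such a trajectory attains the accelerated rate unless it has many grazing impacts, and a resisting oracle can force these. We let the height of the wall depend on a short register, in such a way that persistent grazing empties the register. Since the motion is exactly reversible, the lost bits can be recovered by running backward. We may therefore refill the register again and again with data of our choice, and we choose the matrices of the ellipsoid method. Either the billiard or the ellipsoid method must finish.

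Several ingredients are borrowed. Reflection in a violated inequality goes back to Motzkin and Schoenberg \cite{MS}, and queries at running averages are used in \cite{NS}. Bouncing at a variable level is familiar from sampling \cite{Neal,BVD}, and the register resembles Creutz's demon \cite{Cre}. Reflections are made bijective on a lattice by lifting steps, as in \cite{CDSY}. The principle that a failing computation provides a compressor, which can then simulate a large memory, comes from complexity theory; see Korten \cite{Kor} and the compress-or-random arguments in \cite{CLMP}. Our contribution is to extract such a compressor from the accelerated dynamics of an arbitrary convex function.

We close with some conventions. As in \cite{WS}, a deterministic algorithm \emph{uses $M$ bits} if its state between two queries is a string of $M$ bits, each query and the output are functions of the state, and the next state is a function of the state and the answer. The oracle is \emph{consistent} if the returned subgradient depends only on $x$, as in \cite{BZJ2,MNS}. An \emph{arbitrary} oracle may choose it in any way, depending on the whole history. The norm is Euclidean and the constants in $O(\cdot)$ are absolute. For an integer $\omega\geqslant0$, we write $|\omega|_2$ for its number of binary digits, with $|0|_2=0$.

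Section~\ref{sec:impact} derives the impact rule from \eqref{eq:ADI}. Section~\ref{sec:scheme} builds the reversible scheme and counts its moves. In Section~\ref{sec:method} the scheme is coupled with the ellipsoid method and the main theorems are proved. Some elementary lemmas on rounding are collected in the appendix.

\section{Elastic Impacts and Minimizing Property}\label{sec:impact}
Problem \eqref{eq:min} will be reduced by bisection to the following \emph{level problem}. We are given a convex $1$-Lipschitz function $F$ on $\R^d$ and $\eta\in(0,1/2]$ such that
\begin{equation}\label{eq:promise}
F(x^\circ)\leqslant-\eta\quad\text{for some $x^\circ$ with }\nm{x^\circ}\leqslant1,
\end{equation}
and we seek a point with $F(x)\leqslant\eta$.

\subsection{The continuous model}
This subsection serves as motivation; only \eqref{eq:U} and \eqref{eq:fejer} are used later. For $\mu=0$, the inclusion \eqref{eq:ADI} reads $x'=v-x$, $\gamma v'\in-\partial f(x)$. In the variables $k=e^t$ and $\xi=kx$, the first equation becomes ${\rm d}\xi/{\rm d}k=v$. Let us replace $f$ by the indicator function of the shrinking set $\{F\leqslant we^{-t}\}$. Then $\xi$ moves along straight lines subject to $U\leqslant w$, where
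\begin{equation}\label{eq:U}
U(k,\xi):=kF(\xi/k)
\end{equation}
is jointly convex for $k>0$. At time $k=n$ we have $F(x)\leqslant w/n$.

If $F$ is differentiable at $x$, then ${\rm d}U/{\rm d}k=A(v)$, where $A$ is the linearization of $F$ at $x$. An elastic impact reverses this derivative. For any affine function $A$ with slope $p\neq0$, the corresponding reflection $\mathcal R_Av:=v-2A(v)p/\nm p^2$ satisfies $A(\mathcal R_Av)=-A(v)$ and
\begin{equation}\label{eq:fejer}
\nm{\mathcal R_Av-x^\circ}^2=\nm{v-x^\circ}^2+4A(v)A(x^\circ)/\nm p^2.
\end{equation}
Thus each impact decreases $\nm{v-x^\circ}^2$, which corresponds to the quadratic part of the Lyapunov function in \cite{Luo}. This bounds the sum of the impact speeds $A(v)$, but not the number of impacts.

\subsection{Inexact impacts}
Until the end of Section~\ref{sec:algo} we assume \eqref{eq:promise}, $\eta<d^{-2}$ and $F(0)>\eta$. In particular $F(0)\leqslant1$ and $|F(x)|\leqslant1+\nm x$. Put $\nu=d/\eta$, let $n$ be the power of two in $[\nu^{20},2\nu^{20})$, and set
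\begin{equation}\label{eq:param}
\begin{gathered}
\tau=n^{-1},\qquad\theta=n^{-3},\qquad c=10\log_2n,\qquad\zeta=2^{-c}\theta/n,\\
K=\lceil5d^4\ln(2/\eta)\rceil,\qquad T=\Big\lfloor\frac{n\eta}{2Kc}\Big\rfloor,\qquad N=K+2+\frac{28\sqrt{Kc}}{\eta}.
\end{gathered}
\end{equation}
Since $\nu>d^3\geqslant8$, we have $K\leqslant\nu^3$, $c\leqslant\nu^4$ and $N\leqslant\nu^6$. Therefore
\begin{equation}\label{eq:facts}
T\geqslant\max\Big\{2,\frac{n\eta}{4Kc}\Big\},\qquad1+N+\frac8\eta+KcT\leqslant n\eta.
\end{equation}
The symbol $[\,\cdot\,]$ denotes entrywise rounding down to a multiple of $\theta$.

\begin{Def}\label{def:mirror}
A vector $p$ is an admissible slope at $x$ if $\nm{p-g}\leqslant5d\theta$ for some $g\in\partial F(x+z)$ with $\nm z\leqslant\theta$. The associated mirror is the affine function
\[
A(y)=[F(x)]+\dual{p,y-x}+2\tau-\tau^2/2.
\]
\end{Def}
Admissible slopes have norm at most $2$. If $p\neq0$, Lemma~\ref{lem:lattice} gives a bijection $\mathcal R^\theta_A$ of $\theta\Z^d$ such that
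\begin{equation}\label{eq:lattice}
\nm{\mathcal R^\theta_Av-\mathcal R_Av}\leqslant4d\theta,\qquad|A(\mathcal R^\theta_Av)+A(v)|\leqslant\tau.
\end{equation}

\begin{lem}\label{lem:cut}
Let $2\leqslant k\leqslant n$, let $x=\xi/k$ satisfy $\nm x\leqslant3$, and let $A$ be a mirror at $x$. Then $A(x^\circ)\leqslant-\eta/2$, and for all $\nm v\leqslant3$ and $j\geqslant k-1$,
\begin{equation}\label{eq:cut}
U(j,\xi+(j-k)v)\geqslant U(k,\xi)+(j-k)(A(v)-2\tau)-\tau.
\end{equation}
\end{lem}
\begin{proof}
For $\nm y\leqslant9$, the subgradient inequality at $x+z$ gives
\[
F(y)\geqslant F(x)+\dual{p,y-x}-2\theta-60d\theta\geqslant A(y)-2\tau.
\]
Taking $y=x^\circ$ proves the first claim. The point $y=(kx+(j-k)v)/j$ also has norm at most $9$, so
\[
jF(y)\geqslant k(A(x)-2\tau)+(j-k)(A(v)-2\tau).
\]
Finally, $A(x)-2\tau\geqslant F(x)-\tau^2$ and $k\tau^2\leqslant\tau$.
\end{proof}

The next lemma shows that, after a small rise of the wall, the first point outside the wall on the incoming line is the first point inside it on the outgoing line. It holds at corners too, and it is what will make the scheme reversible.

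\begin{lem}\label{lem:impact}
In the setting of Lemma~\ref{lem:cut}, let $v\in\theta\Z^d$, $\nm v\leqslant3$, and suppose that
\[
U(k-1,\xi-v)\leqslant w<U(k,\xi).
\]
Then $a:=A(v)>\tau$, the slope of $A$ is nonzero, and
\begin{equation}\label{eq:decay}
\nm{\mathcal R_Av-x^\circ}^2\leqslant\nm{v-x^\circ}^2-\eta a/2.
\end{equation}
If moreover $v^+=\mathcal R^\theta_Av$ has norm at most $3$, then with $\Delta=\tau\lfloor a/\tau\rfloor$,
\begin{equation}\label{eq:after}
U(k,\xi)\leqslant w+\Delta<U(k-1,\xi-v^+),\qquad U(k-1,\xi-v^+)\geqslant U(k,\xi)+\tau.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:cut} with $j=k-1$,
\[
0<U(k,\xi)-U(k-1,\xi-v)\leqslant a-\tau<\Delta.
\]
Hence $a>\tau$, $\Delta\geqslant\tau$ and $U(k,\xi)\leqslant w+\Delta$. Since $A(x^\circ)\leqslant-\eta/2$, the mirror is not constant, and \eqref{eq:decay} follows from \eqref{eq:fejer}. Applying \eqref{eq:cut} to $v^+$ and using \eqref{eq:lattice}, we get
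\[
U(k-1,\xi-v^+)-U(k,\xi)\geqslant\tau-A(v^+)\geqslant a\geqslant\Delta,
\]
which gives the other two inequalities in \eqref{eq:after}.
\end{proof}

\section{A Reversible Scheme}\label{sec:scheme}
\subsection{Reproducible slopes}\label{sec:slopes}
To undo an impact we must recover the same mirror. With a consistent oracle we take $p=[g]$, where $g$ is the subgradient returned at $x$. In this case the offset $z$ and the shift move below are never used, and they may be skipped on a first reading.

With an arbitrary oracle only function values are reproducible. Let $\widetilde F$ be $F$ rounded down to a multiple of $\zeta\theta$, and define
\[
D_i(y)=\frac{\widetilde F(y+\zeta e_i)-\widetilde F(y)}{\zeta}\in\theta\Z,\qquad1\leqslant i\leqslant d.
\]
We say that $y$ has a \emph{kink} in direction $i$ if $D_i(y)-D_i(y-\zeta e_i)\geqslant4\theta$. If $\nm z\leqslant\theta$ and $x+z$ has no kink, then $p=(D_i(x+z))_{i=1}^d$ is an admissible slope at $x$ by Lemma~\ref{lem:kink}, and we take this slope.

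\subsection{States and moves}
A \emph{state} consists of a phase (departure or arrival), a move counter $t$, a time $k\in\{1,\dots,n\}$, vectors $\xi,v\in\theta\Z^d$, an offset $z\in\zeta\Z^d$, a height $h\in\tau\Z$, a register $\omega\in\{0,\dots,2^c-1\}$ and a tag $s$. Its \emph{wall} and its \emph{profile} are
\[
w=h-T|\omega|_2,\qquad u(j)=U(j,\xi+(j-k)v),\quad j=1,\dots,n.
\]
The profile is a convex sequence, and each of its values costs one query.

A \emph{tag} is a triple $(t,i,\sigma)$ with integers $0\leqslant t\leqslant3n$, $0\leqslant i\leqslant d$ and $\sigma\in\theta\Z\cap[-2,2]$. A \emph{datum} is a triple $(i,j,\alpha)$ with $1\leqslant i,j\leqslant d$ and $\alpha\in\theta\Z\cap[-n,n]$. There are at most $n^5$ of each. As $2^c=n^{10}$, we can fix an injective numbering $\code(\mathsf d,s)\in\{0,\dots,2^c-1\}$ of the pairs formed by a datum and a tag.

The initial state is a departure with $t=0$, $k=h=1$, $\xi=v=z=0$, $\omega=0$ and $s=(0,0,0)$. A datum $\mathsf d$ is offered to each move, but only the \emph{writing} moves use it. Every move begins by increasing $t$ by one. There are three kinds.

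\medskip\noindent{\bf Flight} (from a departure to an arrival).
\begin{enumerate}
\item Apply the search of Lemma~\ref{lem:line}(i) to the profile. It gives $\bar k$ and $\bar u$ with $u(\bar k)\leqslant\bar u\leqslant\min u+1$.
\item Set $h\leftarrow h+1$ and then $b=\min\{c,\lfloor(h-\bar u)/T\rfloor\}$.
\item If $b\geqslant1$, set $\omega\leftarrow2^b-1-\omega$. If $b=0$, the flight is a writing move: set
\[
\omega\leftarrow\code(\mathsf d,s),\qquad s\leftarrow(t,0,0),\qquad h\leftarrow h+cT.
\]
\item Let $w'=h-T|\omega|_2$. If $u(n)\leqslant w'$, \emph{stop} with the output $(\xi+(n-k)v)/n$. Otherwise find by bisection the least $k'>\bar k$ with $u(k')>w'$, and set $\xi\leftarrow\xi+(k'-k)v$, $k\leftarrow k'$.
\end{enumerate}

\noindent{\bf Shift} (from an arrival to an arrival). This move is made if the oracle is arbitrary and $y=\xi/k+z$ has a kink. It is a writing move. With $i$ the first direction of a kink, set
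\[
z\leftarrow z+\zeta\code(\mathsf d,s)\,e_i,\qquad s\leftarrow(t,i,D_i(y)-2\theta).
\]

\noindent{\bf Impact} (from any other arrival to a departure). Form the mirror $A$ at $\xi/k$ with the slope chosen in Section~\ref{sec:slopes}. Call $a=A(v)$ the \emph{speed} of the impact, and set
\[
h\leftarrow h+\tau\lfloor a/\tau\rfloor,\qquad v\leftarrow\mathcal R^\theta_Av.
\]

\subsection{Main results and proofs}
Put $\Gamma=\ln\nu$ for a consistent oracle and $\Gamma=d+\ln\nu$ for an arbitrary one. The following statements hold whatever data are offered.

\begin{thm}\label{thm:count}
As long as at most $K$ writing moves are made, the scheme is well defined and makes at most $3N$ moves. Each move needs $O(\Gamma)$ queries and $O(d\ln\nu)$ bits. If the scheme stops, its output $x$ satisfies $\nm x\leqslant3$ and $F(x)\leqslant\eta$.
\end{thm}

\begin{thm}\label{thm:undo}
From any noninitial state of such a run, one can compute the preceding state with $O(\Gamma)$ queries and $O(d\ln\nu)$ bits. If the last move was a writing move, its datum is recovered as well.
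\end{thm}

\begin{rem}
These theorems do not say that $O(d\ln\nu)$ bits can hold $K$ arbitrary data. For a fixed oracle, most long lists of data make the scheme stop before they have been written. In that event the level problem is solved.
\end{rem}

We first establish the invariants of the scheme.

\begin{lem}\label{lem:inv}
In a run with at most $K$ writing moves, all moves are well defined, and every flight that does not stop increases $k$. In step 2 of a flight we have $b\geqslant|\omega|_2$. Every state satisfies $\nm v\leqslant3$, $\nm{\xi/k}\leqslant3$ and $\nm z\leqslant\theta$, and the impact speeds have sum at most $8/\eta$. Every departure satisfies
\begin{equation}\label{eq:dep}
u(k)\leqslant w,\qquad\text{and, if $k>1$,}\quad u(k-1)>w,\quad u(k-1)\geqslant u(k)+\tau,
\end{equation}
and every arrival satisfies
\begin{equation}\label{eq:arr}
k\geqslant2,\qquad u(k-1)\leqslant w<u(k).
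\end{equation}
\end{lem}
\begin{proof}
We argue by induction on the moves. Initially $u(1)=F(0)\leqslant1=w$. As $k$ increases with each flight, there are at most $n$ flights and $n$ impacts, besides at most $K$ shifts. So $t\leqslant3n$, and the tags stay in their range since $|D_i|\leqslant1+\theta$.

Consider a flight. After $h$ has been increased, \eqref{eq:dep} gives $\bar u\leqslant u(k)+1\leqslant h-T|\omega|_2$, whence $b\geqslant|\omega|_2$. If $b\geqslant1$, step 3 complements the last $b$ digits of $\omega$. The new register has at most $b$ digits, and so $w'\geqslant h-Tb\geqslant\bar u$. If $b=0$, the increase of $h$ by $cT$ ensures $w'\geqslant\bar u$. In both cases $u(\bar k)\leqslant w'$. Unless the scheme stops, $k'$ therefore exists, can be found by bisection, and satisfies \eqref{eq:arr}. By \eqref{eq:dep} and convexity, $u$ is decreasing on $\{1,\dots,k\}$. Since $u(k')>u(k'-1)$, it follows that $k'>k$. The new point $\xi/k$, like the output, is a convex combination of the old point and $v$, so its norm is at most $3$.

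A shift changes neither the wall nor the profile, and $\nm z\leqslant K2^c\zeta\leqslant\theta$.

For impacts we use the discrete Lyapunov function
\[
\mathcal L=\Big(\nm{v-x^\circ}^2+\frac\eta2\sum a\Big)^{1/2},
\]
where the sum runs over the impacts made so far. Initially $\mathcal L\leqslant1$. Lemma~\ref{lem:impact} applies by \eqref{eq:arr}. By \eqref{eq:decay}, \eqref{eq:lattice} and the triangle inequality, an impact increases $\mathcal L$ by at most $4d\theta$. Thus $\mathcal L\leqslant1+4d\theta n\leqslant2$ after the impact, which gives $\nm v\leqslant3$ and $\sum a\leqslant8/\eta$. Now \eqref{eq:after} is exactly \eqref{eq:dep} for the new state.
\end{proof}

Complementing the register forces a flight to descend or to climb by about $T$. This gives the key estimate.

\begin{lem}\label{lem:flight}
Consider a flight from time $k$ to time $k'=k+m$ that is not a writing move. If the preceding impact has speed $a$ and the next impact has speed $a'$, then
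\[
m(a+a')\geqslant T/12.
\]
\end{lem}
\begin{proof}
Let $w$ and $w'$ be the walls at departure and arrival. One of the numbers $\omega$ and $2^b-1-\omega$ has at most $b-1$ digits. With $h$ as in step 2, we obtain
\begin{equation}\label{eq:gap}
\max\{w+1,w'\}\geqslant h-T(b-1)\geqslant\bar u+T\geqslant\min u+T.
\end{equation}
By \eqref{eq:dep} and \eqref{eq:arr}, the minimum of $u$ is attained between $k$ and $k'$. Convexity and \eqref{eq:cut} at the next impact give
\[
w'-\min u<u(k')-\min u\leqslant m\big(u(k')-u(k'-1)\big)\leqslant ma'.
\]
Let $A$ be the mirror of the preceding impact. The velocity $v$ of the flight satisfies $A(v)\geqslant-a-\tau$ by \eqref{eq:lattice}. As $\tau<a$, \eqref{eq:cut} yields
\[
\min u\geqslant u(k)-m(a+3\tau)-\tau\geqslant u(k)-5ma.
\]
That impact raised the wall by at most $a$, so $u(k)>w-a$ by \eqref{eq:arr}. Hence $w-\min u\leqslant6ma$. Together with \eqref{eq:gap}, these bounds give $6m(a+a')\geqslant T-1\geqslant T/2$.
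\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:count}.}
Lemma~\ref{lem:flight} applies to every flight except the first, the last and at most $K$ writing ones. Let $N'$ be the number of flights to which it applies. Their durations have sum at most $n$, and each impact is adjacent to at most two of them. By the Cauchy--Schwarz inequality,
\[
N'\sqrt{T/12}\leqslant\sum\sqrt{m(a+a')}\leqslant\sqrt{16n/\eta}.
\]
In view of \eqref{eq:facts}, $N'\leqslant\sqrt{768Kc}/\eta\leqslant28\sqrt{Kc}/\eta$. So there are at most $N$ flights, $N$ impacts and $K\leqslant N$ shifts. Adding up the increments of $h$ and using \eqref{eq:facts} again, we find
\[
h\leqslant1+N+8/\eta+KcT\leqslant n\eta.
\]
If the scheme stops, its output therefore satisfies $F(x)=u(n)/n\leqslant h/n\leqslant\eta$.

All query points have norm at most $6n$, and $|u(j)|\leqslant7n$. A move keeps $O(d)$ rational numbers with numerators and denominators bounded by $n^{O(1)}$, which takes $O(d\ln\nu)$ bits. A flight consists of two bisections. A mirror costs one query for a consistent oracle. For an arbitrary oracle, the test for kinks and the mirror cost $O(d)$ queries. \qed

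\medskip\noindent{\bf Proof of Theorem~\ref{thm:undo}.}
The last move was a writing move if and only if the first entry of the tag equals $t$. In that case the second entry tells whether it was a flight or a shift. Otherwise it was a flight if the phase is arrival, and an impact if the phase is departure. The old counter and phase are thus known. We recover the other variables as follows.

\emph{Impact.} The variables $k,\xi,z$ have not changed, so we can recompute $A$. Inverting $\mathcal R^\theta_A$ gives the old $v$, hence $a=A(v)$ and the old $h$.

\emph{Flight.} A flight does not change the profile, so repeating the search gives the same $\bar u$. If it was a writing move, we decode the datum and the old tag from $\omega$ and subtract $cT$ from $h$. The old register was $0$, because $|\omega|_2\leqslant b=0$. If it was not a writing move, we recompute $b$ from $h$ and $\bar u$ and replace $\omega$ by $2^b-1-\omega$. In both cases we then subtract $1$ from $h$, and the old wall $w$ is known. By \eqref{eq:dep}, Lemma~\ref{lem:line}(ii) finds the old $k$, which determines the old $\xi$.

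\emph{Shift.} Let the tag be $(t,i,\sigma)$ and put $y'=\xi/k+z$. By Lemma~\ref{lem:kink}, an integer $m$ satisfies $D_i(y'-m\zeta e_i)>\sigma$ if and only if $m$ is at most the code used in the shift. A bisection with $c$ steps finds this code, and with it the datum, the old tag and the old $z$.

In each case the cost is $O(\Gamma)$ queries and $O(d\ln\nu)$ bits. \qed

\section{A Deterministic Accelerated Method}\label{sec:method}
\subsection{A rounded ellipsoid step}
Write $E(y,Q)=\{x:\dual{Q^{-1}(x-y),x-y}\leqslant1\}$. Given $p\neq0$, put $q=Qp$ and
\begin{equation}\label{eq:ell}
\begin{gathered}
y'=y-\frac{q}{(d+1)\sqrt{\dual{p,q}}},\qquad Q'=\frac{d^2}{d^2-1}\Big(Q-\frac{2\,qq^\top}{(d+1)\dual{p,q}}\Big),\\
y^+=[y'],\qquad Q^+=\Big[\Big(1+\frac1{4d^2}\Big)Q'\Big].
\end{gathered}
\end{equation}
The vector $q$ can be accumulated in one pass over the entries of $Q$, taken in any order. In a second pass, each $Q^+_{ij}$ is obtained from $Q_{ij}$, $p$ and $q$.

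\subsection{The proposed algorithm}\label{sec:algo}
We maintain one run of the scheme of Section~\ref{sec:scheme}. To \emph{write} a datum means to continue this run, offering the datum, until a writing move has been completed. If the scheme stops meanwhile, the whole algorithm returns its output. To \emph{read from} a saved state means to undo moves on a copy of that state until $d^2$ data have been recovered.

\begin{algorithm}[ht]
\caption{Deterministic accelerated method for the level problem}\label{algo}
\begin{algorithmic}[1]
\STATE Initialize the scheme, set $y=0$, and write the $d^2$ data $(i,j,Q_{ij})$ of $Q=4I$.
\LOOP
\STATE Save the current state of the scheme as $S$.
\STATE If $\nm y>2$, set $p=y$. Otherwise query $F(y)$ and $g\in\partial F(y)$, return $y$ if $F(y)\leqslant\eta$, and set $p=[g]$ if not.
\STATE Read from $S$ and accumulate $q=Qp$.
\STATE Read from $S$ again. After each recovered datum $(i,j,Q_{ij})$, write $(i,j,Q^+_{ij})$.
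\STATE Set $y\leftarrow y^+$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:algo}
Algorithm~\ref{algo} returns a point with $F(x)\leqslant\eta$. It uses $O(d\ln\nu)$ bits and $O(\Gamma d^2\eta^{-1}\ln\nu)$ queries.
\end{lem}
\begin{proof}
Let $\mathcal B$ be the ball with center $x^\circ$ and radius $\eta$. Then $\mathcal B\subset E(0,4I)$ and $F\leqslant0$ on $\mathcal B$. Every vector $p$ chosen in line 4 satisfies $\dual{p,x-y}<0$ on $\mathcal B$. This is clear if $\nm y>2$, and otherwise
\[
\dual{p,x-y}\leqslant F(x)-F(y)+4\sqrt d\,\theta<0.
\]
Let $(y_r,Q_r)$ be the pair after $r$ updates. By induction and Lemma~\ref{lem:ell}, $\mathcal B\subset E(y_r,Q_r)$ and
\[
\eta^{2d}\leqslant\det Q_r\leqslant4^de^{-r/(2d)}.
\]
Hence $r\leqslant4d^2\ln(2/\eta)$ and $\nm{Q_r}\leqslant4e^{2r/d^2}\leqslant4(2/\eta)^8\leqslant n$. These bounds hold for $Q_r$ before any of its entries is written. So the entries are valid data, and at most $K$ data are ever written. Theorems~\ref{thm:count} and \ref{thm:undo} therefore apply at each step of the induction. In particular, each writing ends after finitely many moves, and each reading returns exactly the entries of the current matrix.

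Since $r$ is bounded, the algorithm must return, either in line 4 or because the scheme stops. In both cases the returned point satisfies $F(x)\leqslant\eta$.

A reading retraces only moves made while the current matrix was being written. Each of the at most $3N$ moves is thus made once and undone at most twice. Including line 4, the number of queries is $O(\Gamma N)$. As $\eta<d^{-2}$,
\[
N=O\big(d^4\ln\nu+d^2\eta^{-1}\ln\nu\big)=O\big(d^2\eta^{-1}\ln\nu\big).
\]
The memory holds three states (the running one, $S$, and the copy being read), the vectors $y,p,q$, and the workspace of one move.
\end{proof}

\subsection{Rate of convergence}
We return to \eqref{eq:min}. Let $0<\eps\leqslant GR/2$ and $L=\ln(dGR/\eps)$.

\begin{thm}\label{thm:convex}
There is a deterministic algorithm using $O(dL)$ bits that, for every convex $G$-Lipschitz $f$ with a minimizer of norm at most $R$, returns a point with $f(x)-f^*\leqslant\eps$. The number of queries is
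\[
O\Big(d^2L^2\,\frac{GR}{\eps}\Big)\ \text{ for a consistent oracle},\qquad O\Big(d^2(d+L)L\,\frac{GR}{\eps}\Big)\ \text{ for an arbitrary oracle}.
\]
\end{thm}

\begin{rem}
Let $G=R=1$ and $\eps=d^{-\beta}$ with $\beta$ fixed. The memory is of the optimal order $d\ln(1/\eps)$. The query count is polynomially smaller than $\eps^{-2}$ if $\beta>2$, or $\beta>3$ for an arbitrary oracle. This provides a possible trade-off of the kind asked for in \cite[Question~4]{WS}. It also shows that the lower bound of \cite{Bla} does not extend from feasibility to minimization.
\end{rem}

\begin{thm}\label{thm:growth}
Suppose in addition that, for a known $\mu\in(0,2G/R]$,
\begin{equation}\label{eq:growth}
f(x)-f^*\geqslant\frac\mu2\dist^2(x,\argmin f)\quad\text{whenever }\dist(x,\argmin f)\leqslant R.
\end{equation}
Then Theorem~\ref{thm:convex} holds with the factor $GR/\eps$ replaced by $G/\sqrt{\mu\eps}$.
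\end{thm}

\begin{rem}
Some dependence on $d$ is unavoidable by \cite{NY}, but we do not claim that $d^2$ is the best factor. The theorems also leave open whether linear memory permits a query count polynomial in $d$ and $L$; see \cite[Question~2]{WS}.
\end{rem}

For the proofs, we first remove the standing assumptions of Section~\ref{sec:impact}.

\begin{lem}\label{lem:level}
Let $F$ be convex and $1$-Lipschitz, and let $0<\eta\leqslant1/2$. Within the resource bounds of Lemma~\ref{lem:algo}, one can either find $x\in n^{-4}\Z^d$ with $\nm x\leqslant3$ and $F(x)\leqslant\eta$, or conclude correctly that \eqref{eq:promise} is false.
\end{lem}
\begin{proof}
Suppose first that \eqref{eq:promise} holds. If $F(0)\leqslant\eta$, return $0$. Otherwise, if $\eta<d^{-2}$, use Algorithm~\ref{algo}. If $\eta\geqslant d^{-2}$, start from $0$ and repeat $x\leftarrow[x-\eta g]$ while $F(x)>\eta$. Each step decreases $\nm{x-x^\circ}^2\leqslant1$ by at least $3\eta^2$ before rounding, and rounding adds at most $3\sqrt d\,\theta\leqslant\eta^2$. So there are at most $\eta^{-2}\leqslant d^2/\eta$ steps.

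In general, run the same procedure. Abort it if an operation is undefined, or if it exceeds one of the bounds proved above for the stored numbers, the query points or the number of queries. Check its output with one more query. An abort or a failed check can occur only if \eqref{eq:promise} is false.
\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:convex}.}
By scaling, let $G=R=1$. All query points below have norm at most some integer $B=e^{O(L)}$. After one query we store $\lfloor f(0)\rfloor$ modulo $2B+3$. This residue and $f(x)$ determine $f(x)-\lfloor f(0)\rfloor$, which lies in $[-B,B+1]$. We may thus assume $0\leqslant f(0)<1$.

We maintain numbers $\ell_-,\ell_+$ and a point $\hat x$ with
\[
\ell_-\leqslant f^*\leqslant f(\hat x)\leqslant\ell_+,
\]
starting from $\ell_\pm=\pm1$ and $\hat x=0$. While $\delta=\ell_+-\ell_->\eps$, let $\ell=(\ell_-+\ell_+)/2$ and choose a ball with center $x_0$ and radius $\rho$ that contains a minimizer. Here we take $x_0=0$ and $\rho=1$. Apply Lemma~\ref{lem:level} to
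\[
F(x)=\frac{f(x_0+\rho x)-\ell}{\rho},\qquad\eta=\min\Big\{\frac12,\frac{\delta}{4\rho}\Big\}.
\]
If it finds $x$, set $\hat x=x_0+\rho x$ and $\ell_+=\ell+\delta/4$. Otherwise $f^*>\ell-\rho\eta$, and we set $\ell_-=\ell-\delta/4$. Each stage preserves the invariant and multiplies $\delta$ by $3/4$. There are $O(\ln(1/\eps))$ stages, after which $\hat x$ is an $\eps$-minimizer.

In every stage $\ln\nu=O(L)$. The numbers $\ell_\pm$ and the coordinates of $\hat x$ are dyadic with $O(L)$ digits. Finally, $\sum1/\eta=O(1/\eps)$ by a geometric sum. The total number of queries is therefore $O(d^2L^2/\eps)$ or $O(d^2(d+L)L/\eps)$, according to the oracle. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:growth}.}
After scaling, $G=R=1$ and $\mu\leqslant2$. Only the choice of the ball changes. Let $\rho_0$ be the least integer power of two with $\rho_0\geqslant\sqrt{2\delta/\mu}$. If $\rho_0\geqslant1$, keep $x_0=0$ and $\rho=1$.

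If $\rho_0<1$, then $f(\hat x)-f^*\leqslant\delta<\mu/2$. By \eqref{eq:growth} and convexity, every point at distance at least $1$ from $\argmin f$ has $f-f^*\geqslant\mu/2$. So \eqref{eq:growth} applies to $\hat x$ and gives $\dist(\hat x,\argmin f)\leqslant\rho_0$. We take $x_0=\hat x$ and $\rho=\rho_0$.

Since $\rho$ is a power of two in $[\sqrt\eps,1]$, the stored numbers still have $O(L)$ digits. In both cases $\rho\leqslant2\sqrt{2\delta/\mu}$, whence
\[
\sum\frac1\eta\leqslant\sum\Big(2+\frac{8\sqrt2}{\sqrt{\mu\delta}}\Big)=O\Big(\frac1{\sqrt{\mu\eps}}\Big).
\]
The query bounds follow as before. \qed

\appendix
\section{Some Auxiliary Lemmas}
The first lemma rounds a reflection without losing injectivity.

\begin{lem}\label{lem:lattice}
Let $A$ be affine with slope $p$, where $0<\nm p\leqslant2$. There is a bijection $\mathcal R^\theta_A$ of $\theta\Z^d$ that satisfies \eqref{eq:lattice}. Both it and its inverse can be evaluated from $A$ in $O(d)$ arithmetic operations.
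\end{lem}
\begin{proof}
Let $l$ be the first index maximizing $|p_l|$, and put $m(v)=\lfloor A(v)/(\theta p_l)\rfloor$. Since $m(v+\theta e_l)=m(v)+1$, the map $v\mapsto((v_i)_{i\neq l},m(v))$ is a bijection from $\theta\Z^d$ onto $\theta\Z^{d-1}\times\Z$. In these coordinates define $v^+=\mathcal R^\theta_Av$ by
\[
m(v^+)=-m(v),\qquad v_i^+=v_i-\theta\big\lfloor2m(v)p_lp_i/\nm p^2\big\rfloor\quad(i\neq l).
\]
The first equation recovers $m(v)$ from $v^+$, and the others then recover $v_i$. So the map is bijective.

Let $e=v^+-\mathcal R_Av$. From $|A(v)-\theta p_lm(v)|\leqslant\theta|p_l|$ and $2|p_lp_i|\leqslant\nm p^2$ we get $|e_i|\leqslant2\theta$ for $i\neq l$. Moreover,
\[
|\dual{p,e}|=|A(v^+)+A(v)|\leqslant2\theta|p_l|\leqslant\tau.
\]
Consequently $|e_l|\leqslant2d\theta$ and $\nm e\leqslant4d\theta$.
\end{proof}

The next two searches store only rounded values of the profile.

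\begin{lem}\label{lem:line}
Let $u(1),\dots,u(n)$ be a convex sequence. Each of the following tasks needs $O(\ln n)$ evaluations of $\hat u=\tau\lceil u/\tau\rceil$.
\begin{enumerate}
\item[(i)] Find $\bar k$ and $\bar u\in\tau\Z$, depending only on $u$, with $u(\bar k)\leqslant\bar u\leqslant\min u+1$.
\item[(ii)] Given $w\in\tau\Z$ such that some $k<n$ satisfies \eqref{eq:dep}, find this $k$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Start from $l=1$, $r=n$. While $l<r$, put $j=\lfloor(l+r)/2\rfloor$, and set $r=j$ if $\hat u(j)\leqslant\hat u(j+1)$ and $l=j+1$ otherwise. This ends at an index $\bar k$ at which $\hat u$ is no larger than at its neighbours. The values of $u$ at these neighbours exceed $u(\bar k)-\tau$, so convexity gives $\min u\geqslant u(\bar k)-(n-1)\tau$. Take $\bar u=\hat u(\bar k)$ and recall that $n\tau=1$.

(ii) For $j<n$, consider the condition ``$\hat u(j)>w$ and $\hat u(j+1)<\hat u(j)$''. Note that $\hat u(j)>w$ is equivalent to $u(j)>w$. If $j<k$, the condition holds, because $u(j)>w$ and $u(j)-u(j+1)\geqslant\tau$ by convexity. If $j\geqslant k$ and $u(j)>w\geqslant u(k)$, then $u(j+1)>u(j)$, and the condition fails. So $k$ is the first index where it fails, and bisection finds it.
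\end{proof}

\begin{lem}\label{lem:kink}
If $y$ has no kink, then $|D_i(y)-g_i|\leqslant5\theta$ for all $i$ and all $g\in\partial F(y)$. If $y$ has a kink in direction $i$, then for $m\in\Z$,
\[
D_i(y+m\zeta e_i)>D_i(y)-2\theta\quad\Longleftrightarrow\quad m\geqslant0.
\]
\end{lem}
\begin{proof}
Let $\bar D_i$ be defined like $D_i$, with $F$ in place of $\widetilde F$. Then $|D_i-\bar D_i|<\theta$, the function $\bar D_i$ is nondecreasing along $e_i$, and $\bar D_i(y-\zeta e_i)\leqslant g_i\leqslant\bar D_i(y)$. This proves the first claim, and also the stated inequality for $m\geqslant0$. At a kink and for $m\leqslant-1$, it gives
\[
D_i(y+m\zeta e_i)<D_i(y-\zeta e_i)+2\theta\leqslant D_i(y)-2\theta.\qedhere
\]
\end{proof}

Finally, we recall the classical properties of the exact step in \eqref{eq:ell}; see \cite[Section~3.1]{GLS}. If $Q$ is positive definite, then so is $Q'$, the ellipsoid $E(y',Q')$ contains $\{x\in E(y,Q):\dual{p,x-y}\leqslant0\}$, and $\det Q'\leqslant e^{-1/d}\det Q$.

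\begin{lem}\label{lem:ell}
Let a ball $\mathcal B$ of radius $\eta$ be contained in $\{x\in E(y,Q):\dual{p,x-y}\leqslant0\}$. Then $Q^+$ is positive definite, $\mathcal B\subset E(y^+,Q^+)$, and
\[
\det Q^+\leqslant e^{-1/(2d)}\det Q,\qquad\nm{Q^+}\leqslant(1+2/d^2)\nm Q.
\]
\end{lem}
\begin{proof}
As $\mathcal B\subset E(y',Q')$, we have $Q'\succeq\eta^2I$. The rounding error in $Q^+$ is symmetric and has norm at most $d\theta\leqslant\eta^2/(8d^2)$. Hence
\[
\Big(1+\frac1{8d^2}\Big)Q'\preceq Q^+\preceq\Big(1+\frac1{2d^2}\Big)Q'.
\]
The upper bound gives both estimates. In the norm induced by $(Q')^{-1}$, the distance from $y'$ to $y^+$ is at most $\sqrt d\,\theta/\eta\leqslant1/(24d^2)$. Since $(1+1/(24d^2))^2\leqslant1+1/(8d^2)$, the lower bound gives $E(y',Q')\subset E(y^+,Q^+)$.
\end{proof}

\end{document}
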